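# On the Optimal Privacy Loss for Releasing Arbitrary Statistics of Disjoint Subsets at Fixed Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much privacy must be spent to release one statistic from each of $G$ disjoint subsets of a dataset, when a user may contribute to many subsets and the error tolerance $E$ is fixed. The statistics are arbitrary real-valued functions. Let $\kappa$ be the largest number of statistics, per member, that a coalition of users can move by more than $2E$. We show that error $E$ under user-level $\epsilon$-differential privacy requires $\epsilon\ge\kappa/18$. For $\kappa<1$, we show that $\epsilon=O(\kappa\log^4G)$ suffices for error $(1+\gamma)E$ in all subsets at once, for any fixed $\gamma>0$. The characterization also holds dataset by dataset, and it holds for decision problems with no relaxation of the accuracy requirement. Composing mechanisms for the individual subsets, even with adaptive per-user budgets, can be worse by a factor of nearly $G$. Under pure privacy, therefore, the hardest case is one in which each subset has only two possible inputs. We prove that this principle fails under approximate privacy, by a factor of nearly $\sqrt G$.

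## I. Introduction

Accurate answers to many innocuous queries can reveal the records from which they were computed [2]. Differential privacy (DP) [3] limits this leakage, and its user-level form [4] protects all the records of a person together. The user-level form is the relevant one for traffic, call and spending data, where one person contributes records in many places.

Rameshwar and Tandon [1] studied such data after its partition into $G$ disjoint subsets, or *grids*, with the number of contributions of each user to each grid publicly known. A client wants statistics of every grid and has a fixed tolerance for the worst-case error. If each grid is released separately, the privacy loss is proportional to the largest number of grids that a user occupies. The algorithm of [1] lowers this number for means and variances by suppressing selected contributions, while keeping the error within the tolerance.

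That algorithm carries no optimality guarantee, and [1] leaves other statistics and approximate DP to future work. Our interest is in the question behind these problems: *for any statistics and any given tolerance, what is the least privacy loss of any mechanism?*

### A. Comparison with related work and contributions

Contribution bounding has been optimized for a single sum or mean [6], [8] and for histograms [7]. Individual privacy filters [9] allow each user's budget to be spent adaptively. The individual charging methods of [10], [11] improve on composition for threshold tests of counting queries, under approximate DP.

For a general function, the inverse sensitivity mechanism [12] and the reductions from robustness to privacy [13], [14] bound the error by the effect of changing a certain number of users. With $G$ outputs and pure DP, this number is of order $G/\epsilon$. The black-box evaluator of [15] has recently been extended to vector outputs [16], with a number of deletions polynomial in the dimension. Those two works examine only deletions, and [16] guarantees membership in a convex hull, so their results are not directly comparable with ours. None of these general bounds takes into account how many of the outputs the *same* users can affect.

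Our main contributions are the following.

1. We characterize the optimal pure privacy loss for arbitrary statistics of disjoint subsets, up to a polylogarithmic factor in $G$, while changing the error by only a factor $1+\gamma$ (Theorem III.1). The bounds do not depend on the number of users or samples, or on the ranges of the statistics.
2. We give a mechanism for arbitrary yes/no questions, including promise problems, whose number of mistakes is nearly optimal in a neighbourhood of every dataset (Theorem IV.1).
3. We show that every adaptive composition of single-grid mechanisms can be worse by a factor $\Omega(G/\log^4G)$ (Proposition V.1). We also show that the fixed-error characterization is false without disjointness (Proposition V.2).
4. Under pure DP, our results reduce every problem to subproblems with two possible inputs per grid. We show that under approximate DP these subproblems can all be polynomially easier than the full problem, in privacy and in error simultaneously (Theorem VI.1).

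Several of our tools come from earlier work. Correcting a shrinking number of answers in stages is the strategy of Ghazi, Kumar and Manurangsi [18], who build on Steinke and Ullman [17]. Their queries have sensitivity one, and their error threshold rises at each stage. We introduce a score and a repair lemma that handle arbitrary functions and keep the threshold fixed. Our pure-DP converse is a standard argument of packing type [19].

The lower bound in Theorem VI.1 is a correlation argument, as in fingerprinting [20], [21], but it is run along a reversible random walk. This use of walks comes from metric embedding theory [22], [23]. The walk takes place on a homology cover of a graph, a construction used in [24].

Our results are information-theoretic. The mechanism is not computationally efficient in general.

### B. Organization of material

Section II formulates the problem. Section III states the characterization and proves the converse, and Section IV gives the mechanism. Section V examines composition and disjointness. Section VI treats approximate DP, and Section VII lists open questions. The proofs for Sections V and VI are in the appendices.

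## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive universal constants. We write $\mathrm{Lap}(b)$ for a random variable with density $e^{-|t|/b}/(2b)$. Throughout, $G\ge2$.

### B. Problem Formulation

Let $\mathcal L$ be a finite set of users. The contribution $x_{g,\ell}$ of user $\ell$ to grid $g\in[G]$ lies in a public nonempty set $\mathcal X_{g,\ell}$. In [1], $\mathcal X_{g,\ell}=[0,U]^{m_{g,\ell}}$, where $(m_{g,\ell})$ is the occupancy array.

The input of grid $g$ is $x_g\in\mathcal X_g:=\prod_\ell\mathcal X_{g,\ell}$, and a dataset is $x=(x_1,\dots,x_G)$. For $a,b\in\mathcal X_g$, let $\mathrm{diff}(a,b)$ be the set of users on which they differ. For a *coalition* $T\subseteq\mathcal L$, let
$$x_g[T]:=\{a\in\mathcal X_g:\ \mathrm{diff}(a,x_g)\subseteq T\}.$$

We are given arbitrary statistics $f_g:\mathcal X_g\to\mathbb R$. A mechanism $M$ is *$(E,\beta)$-accurate at $x$* if
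$$\Pr\Big[\max_g|M_g(x)-f_g(x_g)|\le E\Big]\ge1-\beta .$$
It is *weakly $E$-accurate at $x$* if $\Pr[|M_g(x)-f_g(x_g)|\le E]\ge2/3$ for each $g$ separately. When $x$ is not mentioned, the property is required at every dataset. By Markov's inequality, a mechanism whose worst-case error in the sense of [1] is at most $E/3$ is weakly $E$-accurate.

A *two-point restriction* is a choice of $a_g,b_g\in\mathcal X_g$ for every $g$. A mechanism is accurate on the restriction if it is accurate at every dataset in $\prod_g\{a_g,b_g\}$.

### C. User-Level Differential Privacy

Two datasets are *neighbours* if they differ only in the contributions of one user, in any number of grids. A mechanism is $(\epsilon,\delta)$-DP if
$$\Pr[M(x)\in Y]\le e^\epsilon\Pr[M(x')\in Y]+\delta$$
for all neighbours $x,x'$ and all events $Y$. It is $\epsilon$-DP, or *pure*, if $\delta=0$. We use the Laplace mechanism, group privacy and basic adaptive composition [5], together with the following two results.

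**Theorem II.1 (Exponential mechanism [25]).** *Let $Z$ be finite. Suppose that, for each $z\in Z$, the score $\Psi(x,z)$ changes by at most $a$ between neighbours. Sampling $z$ with probability proportional to $e^{-\theta\Psi(x,z)}$ is $2\theta a$-DP. The sampled score exceeds the minimum by more than $t$ with probability at most $|Z|e^{-\theta t}$.*

**Theorem II.2 ([26]).** *Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $S$ gives $\rho$-zero-concentrated DP ($\rho$-zCDP), with $\rho=S^2/(2\sigma^2)$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$. Further, two laws whose likelihood ratio lies in $[e^{-u},e^u]$ have Kullback–Leibler (KL) divergence at most $\min\{u,u^2/2\}$.*

## III. Coalition Sensitivities and the Optimal Privacy Loss

### A. The Characterization

The usual sensitivity measures the effect of one user. For a coalition $T$, define
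$$\omega_{g,x}(T):=\sup_{a,b\in x_g[T]}|f_g(a)-f_g(b)|,\qquad \omega_g(T):=\sup_x\omega_{g,x}(T).$$
For the sample mean, for example, $\omega_g(T)=U\sum_{\ell\in T}m_{g,\ell}/\sum_\ell m_{g,\ell}$.

**Definition III.1.** The *coalition density* at tolerance $E>0$ is
$$\kappa(E):=\max_{T\neq\emptyset}\frac{|\{g:\ \omega_g(T)>2E\}|}{|T|}.$$
The *local density* $\kappa_x(E)\le\kappa(E)$ is defined in the same way, with $\omega_{g,x}$ in place of $\omega_g$.

**Theorem III.1.** *Let $f_1,\dots,f_G$ be arbitrary and let $E>0$.*

1. *Every weakly $E$-accurate $\epsilon$-DP mechanism has $\epsilon\ge\kappa(E)/18$.*
2. *If $\kappa(E)<1$ and $\beta,\gamma\in(0,1/2]$, there is a $((1+\gamma)E,\beta)$-accurate $\epsilon$-DP mechanism with*
$$\epsilon\le C\,\kappa(E)\,\log^3G\;\log\frac1\gamma\;\log\frac G{\beta\gamma}.$$

Before proving the theorem, we examine some of its consequences. The proof of part 1 uses only one two-point restriction, which gives the following.

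**Corollary III.1 (Two-point principle).** *Suppose that every two-point restriction admits a weakly $E$-accurate $\epsilon$-DP mechanism, with $\epsilon<1/18$. Then, for fixed $\beta$ and $\gamma$, the full problem admits a $((1+\gamma)E,\beta)$-accurate $O(\epsilon\log^4G)$-DP mechanism.*

Different tolerances in different grids are handled by rescaling the statistics. To release $r$ statistics per grid, such as a mean and a variance, give each statistic its own copy of the grid. Part 2 then applies to the $rG$ copies, and part 1 loses a factor of at most $r$.

At least one logarithm in part 2 is necessary. Let $f_g$ be the mean of $k$ bits, held by a different set of $k$ users for each $g$. Then $\kappa(1/4)\le2/k$. Compare the zero dataset with the $G$ datasets in which exactly one grid is all ones. For a $(1/4,1/3)$-accurate mechanism, group privacy gives $G\cdot\frac23e^{-\epsilon k}\le\frac13$, that is, $\epsilon\ge\ln(2G)/k$.

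### B. The Converse

We state the converse for general tasks, in which each input $x_g$ has a set $\mathcal A_g(x_g)$ of *acceptable* answers.

**Lemma III.1.** *Let $S$ be a set of $s$ grids and let $T$ be a coalition. Suppose that each $g\in S$ has inputs $a_g,b_g$ with $\mathrm{diff}(a_g,b_g)\subseteq T$ and $\mathcal A_g(a_g)\cap\mathcal A_g(b_g)=\emptyset$. Fix the inputs of the other grids. If $M$ is $\epsilon$-DP and $18\epsilon|T|<s$, then on one of the resulting datasets the expected number of unacceptable answers in $S$ exceeds $s/3$.*

*Proof.* Let independent uniform bits $\sigma_g$ choose between $a_g$ and $b_g$, and let $Z$ be the output of $M$. Any two of these datasets differ only on $T$, so group privacy gives $I(\sigma;Z)\le\epsilon|T|$.

An acceptable answer in grid $g$ identifies $\sigma_g$. If the conclusion fails, the bits can therefore be decoded with average error probability at most $1/3$. Independence, Fano's inequality and the concavity of the binary entropy $H$ then give
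$$I(\sigma;Z)\ge\sum_{g\in S}I(\sigma_g;Z)\ge s\,(\ln2-H(1/3))\ge s/18,$$
which is a contradiction. ∎

For part 1 of Theorem III.1, take $\mathcal A_g(a)=[f_g(a)-E,f_g(a)+E]$. Apply the lemma to a coalition $T$ attaining $\kappa(E)$ and to $S=\{g:\omega_g(T)>2E\}$.

## IV. An Error Metric and an Algorithm for Repairing Answers

We first consider tasks in which grid $g$ has a finite answer set $\mathcal Y_g$ of size at most $Q$, where $Q\ge2$. The acceptable sets $\mathcal A_g(x_g)\subseteq\mathcal Y_g$ are arbitrary and may be empty. We return to real-valued statistics in Section IV-C.

### A. An Error Metric of Low Sensitivity

The number of unacceptable answers is a poor score for the exponential mechanism, since one user can make many barely acceptable answers unacceptable. We instead count the answers that a coalition *could* make unacceptable, and charge the coalition for its size.

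Say that $T$ *spoils* the answer $y\in\mathcal Y_g$ at $x$ if $y\notin\mathcal A_g(x'_g)$ for some $x'_g\in x_g[T]$. For an answer vector $z$ and a *price* $a\ge0$, define
$$F_x(z,T):=\{g:\ T\text{ spoils }z_g\text{ at }x\},\qquad
\Psi_a(x,z):=\max_{T\subseteq\mathcal L}\big(|F_x(z,T)|-a|T|\big).$$
The set $F_x(z,T)$ grows with $T$, and $\Psi_a$ is non-increasing in $a$. Taking $T=\emptyset$ shows that $z$ has at most $\Psi_a(x,z)$ unacceptable answers.

**Lemma IV.1.** *For neighbours $x,x'$, we have $|\Psi_a(x,z)-\Psi_a(x',z)|\le a$.*

*Proof.* If the datasets differ in user $\ell$, then $x'_g[T]\subseteq x_g[T\cup\{\ell\}]$. Hence $F_{x'}(z,T)\subseteq F_x(z,T\cup\{\ell\})$, and so $\Psi_a(x',z)\le\Psi_a(x,z)+a$. The other direction is symmetric. ∎

Let $K_x(T)$ be the set of grids in which $T$ spoils *every* answer. For $\lambda>0$ and $D\ge0$, call $x$ *$(\lambda,D)$-sparse* if one of the following conditions holds.

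- **(B)** Every $\mathcal Y_g$ has two elements, and $|K_x(T)|\le\lambda|T|+D$ for all $T$.
- **(R)** Some answer vector $z^*$ has $\Psi_\lambda(x,z^*)\le D$.

The next lemma is the key step. It lowers the score by changing few answers and raising the price. The acceptable sets are left unchanged.

**Lemma IV.2 (Repair).** *Let $x$ be $(\lambda,D)$-sparse, and suppose that $\Psi_a(x,z)\le s$. Then some $z'$, differing from $z$ in at most $(1+\frac a{4\lambda})s$ coordinates, satisfies*
$$\Psi_{a+5\lambda}(x,z')\le s/4+D.$$

*Proof.* We omit the subscript $x$. Put $b=a+4\lambda$. Let $W$ maximize $|F(z,W)|-b|W|$, and let $S=F(z,W)$. The maximum is non-negative, so
$$b|W|\le|S|\le a|W|+s.$$
It follows that $|W|\le s/(4\lambda)$ and $|S|\le(1+\frac a{4\lambda})s$.

For any $T$, the set $F(z,T\cup W)$ contains $S\cup F(z,T)$. By the maximality of $W$, it has at most $|S|+b|T|$ elements. Therefore
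$$|F(z,T)\setminus S|\le b|T|.\tag{1}$$

We change $z$ only on $S$. Under (B), let $z'$ flip every answer in $S$. If $g\in S\cap F(z',T)$, then $W$ spoils the old answer and $T$ spoils the new one. Hence $g\in K(T\cup W)$, and
$$|S\cap F(z',T)|\le\lambda|T|+\lambda|W|+D\le\lambda|T|+s/4+D.\tag{2}$$
Under (R), let $z'$ agree with $z^*$ on $S$. Then $S\cap F(z',T)\subseteq F(z^*,T)$, so (2) holds again.

Adding (1) and (2) gives $|F(z',T)|\le(a+5\lambda)|T|+s/4+D$ for every $T$. ∎

### B. An Algorithm for Repairing Answers

The coalition $W$ above depends on the data and cannot be released. The algorithm never uses it. It searches over all small modifications of the current answers, and the number of these does not depend on the number of users.

> **Algorithm 1:** Repair$(x,\lambda,\beta)$
>
> 1. Set $J=\lceil\log_2G\rceil+1$ and $\theta=12J\ln(GQ)+16\ln(J/\beta)$.
> 2. For $0\le j\le J$, set $s_j=2^{-j}G$ and $a_j=5\lambda j$.
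> 3. Let $z^0$ be a fixed answer vector.
> 4. For $j=1,\dots,J$:
>    - let $Z_j$ be the set of answer vectors differing from $z^{j-1}$ in at most $3js_j$ coordinates;
>    - sample $z^j\in Z_j$ with probability proportional to $\exp(-\theta\Psi_{a_j}(x,z^j))$.
> 5. Return $z^J$.

**Theorem IV.1.** *For $\lambda>0$ and $\beta\in(0,1)$, Algorithm 1 is $\epsilon$-DP with*
$$\epsilon=5\lambda\theta J(J+1)\le C\lambda\log^3G\,\log(GQ/\beta).$$
*If $x$ is $(\lambda,D)$-sparse, then with probability at least $1-\beta$ at most $10D$ answers are unacceptable. In particular, if $D=0$, all the answers are acceptable with this probability.*

*Proof.* By Lemma IV.1 and Theorem II.1, stage $j$ is $2\theta a_j$-DP. Summing over $j$ gives the privacy bound.

We have $|Z_j|\le(GQ)^{3js_j}$ and $s_j>1/4$. Hence $|Z_j|e^{-\theta s_j/4}\le\beta/J$. With probability at least $1-\beta$, every stage therefore comes within $s_j/4$ of its minimum score. Assume this event, and write $\psi_j=\Psi_{a_j}(x,z^j)$. Clearly $\psi_0\le G=s_0$.

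Suppose that $\psi_{j-1}\le s_{j-1}=2s_j$ and $D\le s_j/4$. Lemma IV.2 changes at most $(5j-1)s_j/2\le3js_j$ coordinates, so it produces a member of $Z_j$. Thus
$$\psi_j\le s_j/2+D+s_j/4\le s_j.$$

Let $i$ be the largest index in $\{0,\dots,J\}$ such that $i=0$ or $s_i\ge4D$. By induction, $\psi_i\le s_i$. If $i=J$, then $\psi_J\le1/2$ and no answer is unacceptable.

Otherwise $s_i<8D$. Since $z^{j-1}\in Z_j$ and the price increases, we have $\psi_j\le\psi_{j-1}+s_j/4$ for every $j$. Therefore $\psi_J\le\frac54s_i<10D$. ∎

For yes/no questions, this guarantee has a matching converse at every dataset. Put
$$D_\lambda(x)=\max_T\big(|K_x(T)|-\lambda|T|\big).$$
With probability at least $1-\beta$, Algorithm 1 makes at most $10D_\lambda(x)$ mistakes at $x$. Now apply Lemma III.1 to a maximizing $T$. Every $(\lambda/18)$-DP mechanism makes at least $D_\lambda(x)/3$ mistakes in expectation on some dataset that differs from $x$ in at most $G/\lambda$ users.

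### C. DP Release of Real-Valued Statistics

*Proof of Theorem III.1, part 2.* Write $\kappa=\kappa(E)$. If $\kappa=0$, the range of each statistic has diameter at most $2E$, and a constant output suffices. Otherwise set $\lambda=\kappa$. We proceed in three steps, each with failure probability at most $\beta/3$.

*1) A crude estimate.* Let $n$ be the largest integer smaller than $1/\kappa$. Then $n\ge1$ and $n\ge1/(2\kappa)$. No coalition of size at most $n$ moves any statistic by more than $2E$. Changing $n$ users at a time gives
$$|f_g(a)-f_g(b)|\le2E+4\kappa E\,|\mathrm{diff}(a,b)|.$$
Following McShane [27], define
$$\tilde f_g(a)=\inf_b\big(f_g(b)+4\kappa E\,|\mathrm{diff}(a,b)|\big).$$
This function has sensitivity at most $4\kappa E$, and $f_g-2E\le\tilde f_g\le f_g$.

Release $y_g=\tilde f_g(x_g)+\mathrm{Lap}(4EG)$ for all $g$. This is $\kappa$-DP. With probability at least $1-\beta/3$, each set
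$$\mathcal Y_g=\{y_g+iE:\ i\in\mathbb Z,\ |i|\le3+4G\ln(3G/\beta)\}$$
contains a point $z^*_g$ within $E/2$ of $f_g(x_g)$.

*2) Error $3E$.* Declare an answer in $\mathcal Y_g$ acceptable if it is within $3E$ of the statistic. A coalition $T$ that spoils $z_g^*$ must have $\omega_{g,x}(T)>2E$. Since $\kappa_x(E)\le\lambda$, condition (R) holds with $D=0$. Algorithm 1 therefore returns numbers $u_g$ with $|u_g-f_g(x_g)|\le3E$ for all $g$.

*3) Error $(1+\gamma)E$.* We maintain public intervals $I_g$, each of which meets $[f_g(x_g)-E,f_g(x_g)+E]$. Initially $I_g=[u_g-2E,u_g+2E]$. Let $p_g$ be the midpoint of $I_g$, and consider the following binary task:

- *left* is acceptable if $f_g(x_g)\le p_g+E$;
- *right* is acceptable if $f_g(x_g)\ge p_g-E$.

A coalition that spoils both answers has $\omega_{g,x}(T)>2E$. Thus (B) holds with $D=0$, and Algorithm 1 returns acceptable answers in all grids. Replacing each $I_g$ by the indicated closed half preserves the invariant.

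Run $r=\lceil\log_2(2/\gamma)\rceil$ such rounds, each with failure probability $\beta/(3r)$. The intervals then have length at most $2\gamma E$, so their midpoints have error at most $(1+\gamma)E$.

The privacy of each step holds regardless of the earlier outputs. Summing the bounds of Theorem IV.1, with $Q=O(G\log(G/\beta))$ in step 2 and $Q=2$ in step 3, completes the proof. ∎

The same mechanism controls the expected error. Its output is always within $O(EG\log(G/\beta))$ of $y$. By the Cauchy–Schwarz inequality, the failure event contributes $O(\sqrt\beta\,EG^{3/2}\log(G/\beta))$ to the expected maximum error. Taking $\beta$ polynomially small in $\gamma/G$ gives $\mathbb E\max_g|M_g-f_g|\le(1+2\gamma)E$.

Steps 2 and 3 used only the local density. For bounded statistics, step 1 can be replaced by taking $\mathcal Y_g$ to be the multiples of $E$ in $[0,U+E]$. This gives the following.

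**Corollary IV.1.** *Let the statistics take values in $[0,U]$. Let $\lambda>0$ and $\beta,\gamma\in(0,1/2]$. There is an $\epsilon$-DP mechanism, with*
$$\epsilon\le C\lambda\log^3G\,\log\frac1\gamma\,\log\frac{G(2+U/E)}{\beta\gamma},$$
*that is $((1+\gamma)E,\beta)$-accurate at every $x$ with $\kappa_x(E)\le\lambda$.*

## V. The Roles of Composition and Disjointness

### A. Composition Can Lose a Factor of Nearly $G$

A *grid-wise composition* runs for finitely many rounds. In round $i$, it uses the earlier outputs to choose a grid and budgets $\epsilon_{i,\ell}\ge0$. It then releases a randomized function of that grid's input, whose law changes by a factor of at most $e^{\epsilon_{i,\ell}}$ when the contribution of user $\ell$ changes. The final answers are computed from the transcript.

Basic accounting charges user $\ell$ the amount $\sum_i\epsilon_{i,\ell}$. Concentrated accounting charges an amount proportional to $(\sum_i\epsilon_{i,\ell}^2)^{1/2}$. The suppression and clipping schemes of [1] are grid-wise compositions.

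**Proposition V.1.** *For every integer $k\ge16$, there are statistics on $\mathrm{poly}(G,k)$ users, each with one sample in every grid, such that:*

1. *some $(1/3,1/3)$-accurate mechanism is $O(k^{-1}\log^4G)$-DP;*
2. *every weakly $1/3$-accurate grid-wise composition has a user and a transcript with $\sum_i\epsilon_{i,\ell}\ge G/(5k)$, and a user and a transcript with $\sum_i\epsilon_{i,\ell}^2\ge G/(3k^2)$.*

The proof is in Appendix A. The statistics are simple: the samples of each grid are divided into time slots, and $f_g$ is the largest slot average.

### B. Disjointness Is Needed

Since the grids are disjoint, a coalition can move all the statistics that it affects at the same time. Hence $\kappa(E)$ is also the least constant such that any two datasets differing in $r$ users have at most $\kappa(E)r$ statistics more than $2E$ apart.

This second description makes sense for any vector-valued function. The next proposition, proved in Appendix B, shows that it does not control the privacy loss in that generality, even if the error is relaxed by an arbitrary constant factor.

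**Proposition V.2.** *Let $k\ge1$, $t\ge2$ and $B\ge4t^2\ln(2t)$ be integers, and let $G=B^{t+1}$. There is an $\mathbb R^G$-valued function $f$ of the users' records such that:*

1. *changing $r$ users moves at most $4r/k$ coordinates of $f$ by more than $3$;*
2. *for $E<t/2$, every $(E,1/3)$-accurate $\epsilon$-DP mechanism has $\epsilon>G^{1/(t+1)}/(8kt^2)$.*

## VI. Failure of the Two-Point Principle Under Approximate DP

The classical fingerprinting bound for $G$ means [20] uses accuracy only on those coordinates where the users agree unanimously. Its hard instances are built from two extreme inputs per coordinate. It is thus natural to expect Corollary III.1 to extend to approximate DP. The next theorem shows that it does not.

**Theorem VI.1.** *For all sufficiently large $G$ and all $\eta\in[G^{-1/4},1/3]$, there are statistics $f_g:\mathcal X_g\to[-1,1]$ such that:*

1. *every two-point restriction admits an $(\eta,1/3)$-accurate $\rho$-zCDP mechanism with*
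$$\rho\le\frac{C\log^8G}{\eta^4G};$$
2. *every weakly $1/3$-accurate $(\epsilon,\delta)$-DP mechanism for the full problem has $\epsilon+\delta\ge c$.*

Take $\eta=1/3$ and $\delta=1/\mathrm{poly}(G)$. The gap in $\epsilon$ is then $\sqrt G/\mathrm{polylog}\,G$, essentially the whole factor charged by advanced composition. With $\eta=G^{-1/6}$, there is a gap of nearly $G^{1/6}$ in privacy and in error at the same time. The number of users in the construction is exponential in a power of $G$.

We describe the statistics here. The two parts are proved in Appendices D and E.

### A. A Graph With Labelled Edges

Set
$$d=G^4,\qquad q=12\lceil\sqrt G\rceil,\qquad \alpha=\frac{2\pi}q,\qquad \Lambda=\log_2G,\qquad h=\Big\lceil\frac{\eta\sqrt G}{10\Lambda}\Big\rceil,\qquad u=\alpha h.$$
For large $G$, we have $h^2\le G$, $u\le\eta/(16\Lambda)$ and $1/4\le G\alpha^2\le1/3$.

Finite regular graphs of any given degree at least three and arbitrarily large girth exist [28]. Let $\mathcal H$ be a finite connected $d$-regular graph of girth greater than $G^2$. The users are the edges of $\mathcal H$.

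Label each oriented edge $e$ with a vector $\xi(e)\in\{\pm1\}^G$, so that reversing the edge negates the label. For an oriented path $P$, write $\xi_g(P)=\sum_{e\in P}\xi_g(e)$. Call $P$ *$g$-steep* if $|\xi_g(P)|\ge h$. The following lemma is proved in Appendix C.

**Lemma VI.1.** *The labels can be chosen so that both of the following hold.*

- *(a) Over the edges leaving any vertex, the averages of $\xi_g(e)$ and of $\xi_g(e)\xi_{g'}(e)$, for $g\ne g'$, have absolute value at most $1/G$.*
- *(b) A path with $t$ edges contains a $g$-steep subpath for at most $Rt^2$ values of $g$, where $R=400\,G\ln^2G/h^4$.*

### B. The Statistics

In each grid, each user holds two elements of $\mathbb Z_q$: an *offset*, and a *flow* $\chi(e)$ along its edge. The flow is negated when the edge is reversed.

Fix a vertex $v_0$. An input $x_g$ is *valid* if all users hold the same offset $o$ and the net inflow of $\chi$ is $\mathbf 1_v-\mathbf 1_{v_0}$ for some vertex $v$. We call $v$ the *position* of the input. For valid $x_g$, define
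$$\vartheta_g=o+\sum_e\chi(e)\xi_g(e)\in\mathbb Z_q,\qquad \phi_g(x_g)=\cos(\alpha\vartheta_g),$$
where each edge is counted once.

We must extend $\phi_g$ to all inputs without creating new influential coalitions. Define
$$\nu_g(T)=\frac{2|T|}G+u\cdot\max\sum_i\frac{|T\cap I_i|}{|I_i|}.$$
The maximum is over all families $(I_i)$ of edge-disjoint $g$-steep subpaths of a *single* path with at most $G$ edges. The function $\nu_g$ is monotone and subadditive, and $\nu_g(\emptyset)=0$. The statistic of grid $g$ is
$$f_g(x_g)=\min\Big\{1,\ \min_{y\text{ valid}}\big[\phi_g(y)+\nu_g(\mathrm{diff}(x_g,y))\big]\Big\}.$$

**Lemma VI.2.** *We have $\omega_g(T)\le\nu_g(T)$ for all $T$. On valid inputs, $\phi_g-u\le f_g\le\phi_g$.*

*Proof.* The first claim follows from monotonicity and subadditivity. For the second, it suffices to show that distinct valid inputs $y,y'$ with $T=\mathrm{diff}(y,y')$ satisfy
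$$|\phi_g(y)-\phi_g(y')|\le\nu_g(T)+u.$$
This is clear if $|T|\ge G$.

Otherwise some user lies outside $T$, so the offsets agree, and $T$ is the support of $\chi'-\chi$. By the girth bound, $T$ is a forest. A flow on a forest is determined by its net inflows, which here are $\mathbf 1_{v'}-\mathbf 1_v$. Hence $T$ is a path $P$ from $v$ to $v'$, and $\chi'-\chi$ is the unit flow along it.

Consequently $|\phi_g(y)-\phi_g(y')|\le\alpha|\xi_g(P)|$. The partial sums of $\xi_g$ along $P$ move in steps of $\pm1$, so $P$ contains $m=\lfloor|\xi_g(P)|/h\rfloor$ edge-disjoint $g$-steep subpaths. Thus $\alpha|\xi_g(P)|\le u(m+1)\le\nu_g(T)+u$. ∎

The two parts of Theorem VI.1 reflect the local and global structure of $\mathcal H$. A two-point restriction involves only $G$ short paths. These form a forest, on which the privacy cost can be spread out. A mechanism for the full problem must instead follow a stationary random walk on $\mathcal H$, each step of which moves all $G$ phases in nearly uncorrelated directions.

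## VII. Conclusion

For arbitrary statistics of disjoint subsets, the least pure privacy loss at a given error is the coalition density, up to a polylogarithmic factor in the privacy loss and a factor $1+\gamma$ in the error. Attaining it can require treating the grids jointly. Under approximate DP, the corresponding two-point principle fails by a polynomial factor.

Three questions remain. First, the worst-case factor in Theorem III.1 lies between $\log G$ and $\log^4G$, and we do not know its order. Second, it would be useful to identify classes of statistics for which Algorithm 1 has an efficient counterpart. Third, Theorem VI.1 rules out two-point restrictions as a characterization under approximate DP, but it does not supply a replacement.

## Appendix A: Proof of Proposition V.1

Take $N=(Gk)^4$ and $L=kN$ users, each with one sample in $[0,1]$ per grid. Independently for each grid, partition the users uniformly at random into $N$ slots of size $k$. Let $f_g$ be the largest slot average in grid $g$. If $\omega_g(T)>1/2$, then $T$ contains more than half of some slot of grid $g$.

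*Part 1.* Suppose that $\kappa(1/4)>8/k$. Then, for some $s\in[G]$, a coalition of size $t=\lfloor sk/8\rfloor$ contains more than half of a slot in each of $s$ grids. Here we have padded the coalition to size $t$ if necessary.

For a fixed coalition and a fixed grid, the probability of containing more than half of a slot is at most
$$N2^k(t/L)^{k/2}\le N(G/N)^{k/2}.$$
Take a union bound over coalitions and sets of grids, using $G,k\le N^{1/4}$:
$$\Pr[\kappa(1/4)>8/k]\le\sum_{s\ge1}\Big(L^{k/8}\,GN\,(G/N)^{k/2}\Big)^s\le\sum_{s\ge1}N^{(5/4-7k/32)s}<1.$$
Fix partitions with $\kappa(1/4)\le8/k$, and apply Theorem III.1 with $\gamma=\beta=1/3$.

*Part 2.* Let $P_0$ be the law of the transcript on the zero dataset. For a slot $V$ of grid $g$, let $P_{g,V}$ be the law when the samples of that slot are changed to one. Weak accuracy distinguishes these laws with error probabilities at most $1/3$, so
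$$\mathrm{KL}(P_0\|P_{g,V})\ge\tfrac13\ln2>0.23.$$

In the chain rule for this divergence, only the rounds that access grid $g$ contribute. By Theorem II.2 and the Cauchy–Schwarz inequality, such a round $i$ contributes at most
$$\min\Big\{\sum_{\ell\in V}\epsilon_{i,\ell},\ \frac k2\sum_{\ell\in V}\epsilon_{i,\ell}^2\Big\}.$$
The slots of each grid partition the users. Summing over all $GN$ pairs $(g,V)$ therefore gives
$$0.23\,GN\le\mathbb E_{P_0}\sum_\ell\sum_i\epsilon_{i,\ell},\qquad
0.23\,GN\le\frac k2\,\mathbb E_{P_0}\sum_\ell\sum_i\epsilon_{i,\ell}^2.$$
Dividing by the number $kN$ of users proves both claims. ∎

## Appendix B: Proof of Proposition V.2

Put $n_j=B^{t+1-j}$. For $j\in[t]$, group $j$ consists of $kn_{j+1}$ users. Each of them holds a subset of $[G]$ of size at most $n_j$. Let $u_j(g)$ be the fraction of users in group $j$ whose subset contains $g$, and let $f_g=\sum_ju_j(g)$.

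*Part 1.* Change $r$ users. The groups with more than $r$ members together move each coordinate by at most $1$. The largest remaining group, if there is one, also moves each coordinate by at most $1$. Call this group $i$. The groups after it change $f$ in $\ell_1$-norm by at most
$$2\sum_{j>i}n_j\le4n_{i+1}\le4r/k.$$
Hence at most $4r/k$ coordinates move by more than $3$.

*Part 2.* Choose a uniformly random chain $[G]=S_0\supset S_1\supset\dots\supset S_t$ with $|S_j|=n_j$, and give $S_j$ to every user in group $j$. Then $f=0$ outside $S_1$, and $f=t$ on $S_t$.

Let $Z=\{g:M_g>t/2\}$ and $p_j=|Z\cap S_j|/n_j$. When $M$ is accurate, $S_t\subseteq Z\subseteq S_1$, so $p_0\le1/2$ and $p_t=1$. Hence, for some fixed $j$, the event $p_j-p_{j-1}\ge1/(2t)$ has probability at least $2/(3t)$.

Now replace the records of groups $j,\dots,t$ by the empty set. This changes at most $2kn_j/B$ users, and it makes $Z$ independent of $S_j$ given $S_{j-1}$. By Hoeffding's inequality for sampling without replacement [29], the same event now has probability at most $e^{-n_j/(2t^2)}$. Group privacy yields
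$$\frac2{3t}\le\exp\Big(n_j\Big(\frac{2\epsilon k}B-\frac1{2t^2}\Big)\Big).$$
If $\epsilon\le B/(8kt^2)$, the right side is at most $e^{-B/(4t^2)}\le1/(2t)$, which is a contradiction. ∎

## Appendix C: Proof of Lemma VI.1

Choose the labels independently and uniformly. We use the Lovász Local Lemma [30] in the following form. Suppose that each bad event $\mathcal B$ has a weight $y_{\mathcal B}\in(0,1)$ with
$$\Pr[\mathcal B]\le y_{\mathcal B}\prod_{\mathcal B'}(1-y_{\mathcal B'}),$$
where the product is over the other bad events that share an edge with $\mathcal B$. Then with positive probability no bad event occurs.

By Hoeffding's inequality, (a) fails at a given vertex with probability at most $2G^2e^{-G^2/2}$. Give this event weight $d^{-2}$.

For $t>h^2/(20\ln G)$, we have $Rt^2>G$, so (b) is automatic. Consider a path with $t\le h^2/(20\ln G)$ edges. Independently for each $g$, it contains a $g$-steep subpath with probability at most $p=2t^2e^{-h^2/(2t)}$. Since $t\le G$ and $h^2/(4t)\ge5\ln G$, we have $Gp\le e^{-h^2/(4t)}$. Thus (b) fails for this path with probability at most
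$$(Gp)^{\lfloor Rt^2\rfloor+1}\le e^{-Rth^2/4}\le d^{-4t},$$
where we used $h^2\le G$. Give this event weight $d^{-3t}$.

An edge lies on at most $td^{t-1}$ paths with $t$ edges. The events involving it therefore have total weight at most
$$2d^{-2}+\sum_{t\ge1}td^{-2t-1}\le3d^{-2}.$$
Each event involves at most $d$ edges, so the product in the Local Lemma is at least $1-3/d\ge1/2$. For large $G$, each event has probability at most half its weight. ∎

## Appendix D: Proof of Theorem VI.1, Part 1

Fix a restriction $(a_g,b_g)_{g\in[G]}$, and let $T_g=\mathrm{diff}(a_g,b_g)$. If $|f_g(a_g)-f_g(b_g)|\le2\eta$, we output the midpoint of the two values. Every remaining grid has $\nu_g(T_g)>2\eta$, by Lemma VI.2. For each such grid we construct a probability vector $w_g$ supported on $T_g$.

If $|T_g|>\eta G/2$, let $w_g$ be uniform on $T_g$. For any edge $e$, these grids contribute at most $4/(\eta^2G)$ to $\sum_gw_{g,e}^2$.

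For each other grid, there is a path $P_g$ with at most $G$ edges, containing edge-disjoint $g$-steep subpaths $I_{g,i}$ such that
$$\sum_i\frac{|T_g\cap I_{g,i}|}{|I_{g,i}|}>\frac\eta u\ge16\Lambda.\tag{3}$$
The union of the paths $P_g$ has at most $G^2$ edges, so it is a forest.

Partition the edges of this forest into paths, called *chains*, by the heavy-path decomposition [31]. That is, root each tree, and continue the chain that enters a vertex towards a child with a largest subtree. Whenever a downward path changes chains, the size of the subtree at least halves. Every path in the forest consists of at most two downward paths, and hence of at most $4\Lambda+4$ pieces of chains.

For each $g$, it follows that at most $4\Lambda+3$ of the subpaths $I_{g,i}$ fail to lie within one chain. Discard them. Each term in (3) is at most $1$, so the remaining sum is at least $1$. Give each edge of $T_g\cap I_{g,i}$ the weight $1/|I_{g,i}|$, and normalize to obtain $w_g$. Then $w_{g,e}\le1/|I_{g,i}|$ for $e\in I_{g,i}$.

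Fix an edge $e$ and a power of two $t\le2G$. Consider the retained subpaths through $e$ whose lengths lie in $(t/2,t]$. They all lie in one segment of the chain of $e$, with at most $2t$ edges. By Lemma VI.1(b), they belong to at most $4Rt^2$ grids, and each of these grids has $w_{g,e}^2\le4/t^2$. Summing over $t$ gives
$$S^2:=\max_e\sum_gw_{g,e}^2\le\frac4{\eta^2G}+16R(\Lambda+2)\le\frac{C\log^7G}{\eta^4G}.$$

The statistic $\sum_ew_{g,e}\mathbf 1\{x_{g,e}=b_{g,e}\}$ equals $0$ at $a_g$ and $1$ at $b_g$. The vector of these statistics has $\ell_2$-sensitivity at most $S$ over all datasets. Add independent Gaussian noise of variance $1/(8\ln(6G))$ to each coordinate, and threshold at $1/2$.

With probability at least $2/3$, this identifies $x_g\in\{a_g,b_g\}$ in all these grids, and we output the corresponding values of $f_g$. By Theorem II.2, the mechanism is $\rho$-zCDP with $\rho=4S^2\ln(6G)$. ∎

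## Appendix E: Proof of Theorem VI.1, Part 2

Let $\Omega$ be the finite set of datasets in which all grids are valid and carry the same flow. The offsets of different grids are arbitrary. Choose $X$ uniformly from $\Omega$, and choose $e$ uniformly among the edges leaving its position. Let $X'$ be obtained by adding one unit of flow along $e$ in every grid.

The datasets $X$ and $X'$ are neighbours. Since $\mathcal H$ is regular and each step is undone by the reversed edge, the pair $(X,X')$ is exchangeable. Each phase $\vartheta_g$ of $X$ is uniform on $\mathbb Z_q$, because its offset is uniform and independent of the flow.

The step adds $\xi_g(e)$ to $\vartheta_g$. Hence
$$\Delta_g:=\phi_g(X'_g)-\phi_g(X_g)=-(1-\cos\alpha)\,\phi_g(X_g)-\sin\alpha\,\sin(\alpha\vartheta_g)\,\xi_g(e).\tag{4}$$

Let $M$ be weakly $1/3$-accurate and $(\epsilon,\delta)$-DP. Let $p_x$ be the law of the sign vector of $M(x)$ in $\{\pm1\}^G$, and let $m(x)$ be its mean. We bound
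$$\Xi:=\mathbb E\langle m(X')-m(X),\Delta\rangle$$
from both sides.

*Accuracy.* Suppose that $|\phi_g|\ge1/2$. By Lemma VI.2, $f_g$ then has the sign of $\phi_g$, and $|f_g|\ge1/2-u>1/3$. Hence $m_g\phi_g\ge|\phi_g|/3$. In all other cases, $m_g\phi_g\ge-|\phi_g|$.

As $q\to\infty$, the average of these lower bounds over a uniform phase tends to
$$\frac2\pi\Big(\frac{\sqrt3}6-1+\frac{\sqrt3}2\Big)>0.098.$$
Thus $\mathbb E[m_g(X)\phi_g(X_g)]\ge0.09$ for large $G$. By exchangeability, (4) and Lemma VI.1(a),
$$\Xi=-2\,\mathbb E\langle m(X),\Delta\rangle\ge2G\Big(0.09\,(1-\cos\alpha)-\frac\alpha G\Big)\ge0.08\,G\alpha^2\tag{5}$$
for large $G$.

*Privacy.* At every vertex, Lemma VI.1(a) shows that the average of $\xi(e)\xi(e)^{\top}$ over the outgoing edges has operator norm at most $2$. For fixed $X$ and fixed $z\in\{\pm1\}^G$, equation (4) therefore gives
$$\mathbb E_e\langle z,\Delta\rangle^2\le2\,(G\alpha^2/2)^2+4G\alpha^2\le5G\alpha^2.\tag{6}$$

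The laws $p_X$ and $p_{X'}$ are within total variation distance $\epsilon+\delta$. By the Cauchy–Schwarz inequality,
$$\langle m(X')-m(X),\Delta\rangle^2
=\Big(\sum_z\big(p_{X'}(z)-p_X(z)\big)\langle z,\Delta\rangle\Big)^2
\le2(\epsilon+\delta)\sum_z\big(p_X(z)+p_{X'}(z)\big)\langle z,\Delta\rangle^2.$$

Take expectations. The term with $p_X$ is bounded by (6), since $p_X$ does not depend on $e$. The term with $p_{X'}$ has the same expectation, by exchangeability. Hence
$$\Xi^2\le20(\epsilon+\delta)\,G\alpha^2.$$
Together with (5) and $G\alpha^2\ge1/4$, this gives $\epsilon+\delta\ge8\cdot10^{-5}$. ∎
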